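# A Clipping Proof of Quantile Elicitation by Infinite Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Sarker's result that the infinite threshold scoring rule elicits quantiles, in both its weak and strong forms. The original proof minimizes the expected score at each threshold, shows that the minimizers form a monotone function, and then applies results on binary losses. We observe instead that a report with the wrong sign is improved by clipping it on a half-line. The argument uses only elementary convexity, and it removes two of the original hypotheses. The same inequality gives consistency for conditional quantiles.

## 1 Introduction

Property elicitation asks how to charge an agent so that their cheapest report reveals a chosen statistic of their beliefs. For the $\alpha$-quantile, Sarker [8] proposed the *infinite threshold* scoring rule. The agent reports a non-decreasing function $g$ and pays a weighted binary margin loss $\phi$ at every threshold of the real line. The main result of [8] has two parts. An optimal report crosses zero at an $\alpha$-quantile [8, Theorem 4], and when $\phi$ is strictly convex it identifies the whole interval of $\alpha$-quantiles [8, Theorem 5].

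We prove both parts from one observation. Fix a point $s$ to the right of the quantile interval. At every threshold beyond $s$, the expected loss decreases in the reported value up to some common level $\epsilon>0$. Replacing $g$ by $\max(g,\epsilon)$ beyond $s$ therefore costs nothing, and it keeps the report monotone. If $g$ crossed zero after $s$, the replacement is a strict improvement.

This argument never has to find an optimal report. It does not need the assumption of [8] that $(1-\alpha)\phi(\beta)-\alpha\phi(-\beta)$ is non-increasing, and it does not need differentiability of $\phi$ away from $0$.

Two points in the original statements require care. An optimal report must have finite expected score. Also, "strictly" must mean that reports with wrong predictions are suboptimal, whereas the definitions in [8] state the converse. Section 3.3 shows that the theorems are false without these readings, and explains how our proof covers infinite expected scores through score differences.

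## 2 Background and Review of Literature

### 2.1 Quantiles

Fix $\alpha\in(0,1)$, and let $Y$ be a real random variable with distribution function $F$.

**Definition 1 (Quantile).** The $\alpha$-quantile of $Y$ is the set
$$Q_\alpha=\{t \mid \mathbf P(Y\le t)\ge\alpha \text{ and } \mathbf P(Y\ge t)\ge 1-\alpha\}=\{t\mid F(t-)\le\alpha\le F(t)\}.$$

Let $a=\inf\{t\mid F(t)\ge\alpha\}$ and $b=\sup\{t\mid F(t)\le\alpha\}$. These are finite, with $a\le b$. Since $F$ is non-decreasing and right-continuous, we have $Q_\alpha=[a,b]$ and
$$F<\alpha \text{ on } (-\infty,a),\qquad F=\alpha \text{ on } (a,b),\qquad F>\alpha \text{ on } (b,\infty). \tag{1}$$

### 2.2 Threshold Scoring Rules

Integrating a binary score over thresholds goes back to Matheson and Winkler [4]. Langford et al. [3] used weighted threshold problems to reduce quantile regression to classification. For finitely many thresholds with equal weights, Pedregosa et al. [6] proved consistency by decomposing the optimal risk into optimal binary risks.

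Sarker's proof [8], the closest earlier work, carries that decomposition to the real line. It selects a minimizer at each threshold and proves by an exchange argument that the selection is monotone [8, Lemma 3]. It then finds the sign of the minimizer from the calibration theorem of Bartlett et al. [1], and its value from the link functions of Reid and Williamson [7]. A case analysis finishes each theorem. This route also has to contend with thresholds where no minimizer exists, as happens for the exponential and logistic losses when $F(t)\in\{0,1\}$. Our proof needs neither the selection nor the two cited results.

Its ingredients have precedents. The derivative computation (3) below is the standard one behind binary calibration; see Bartlett et al. [1] and, for unequal weights, Scott [9]. Comparing a monotone function with an order-preserving modification of itself is a familiar technique in isotonic regression [2, 5]. In particular, Mösching and Dümbgen [5, Section 4.1] use it for finite sequences, along with the fact that a sum of losses decreases on any half-line where each of them does.

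## 3 Quantile Elicitation by Clipping

### 3.1 Weak and Strong Elicitation of Quantiles

Let $\mathcal G$ be the set of non-decreasing functions $g:\mathbb R\to\mathbb R$, which we call *reports*. Throughout the paper, **$\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$.**

**Definition 2 (Infinite Threshold Scoring Rule [8]).** For $y\in\mathbb R$ and $g\in\mathcal G$,
$$\psi_{\phi,\alpha}(y,g)=\alpha\int_{-\infty}^y\phi(-g(t))\,dt+(1-\alpha)\int_y^\infty\phi(g(t))\,dt .$$

Write $R(g)=\mathbf E[\psi_{\phi,\alpha}(Y,g)]\in[0,\infty]$. A report $g$ is *optimal* if $R(g)$ is finite and $R(g)\le R(h)$ for all $h\in\mathcal G$.

**Definition 3 (Weak and Strong Elicitation).** The pair $(\psi_{\phi,\alpha},\mathrm{pred})$ *weakly indirectly elicits* the $\alpha$-quantile if, for every distribution, every optimal report has $\mathrm{pred}(g)\in Q_\alpha$. It does so *strongly* if every optimal report has $\mathrm{pred}(g)=Q_\alpha$.

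### 3.2 The Elicitation Theorems

By Tonelli's theorem,
$$R(g)=\int_{-\infty}^{\infty}C_{F(t)}(g(t))\,dt,\qquad\text{where}\quad C_p(\beta)=\alpha(1-p)\phi(-\beta)+(1-\alpha)p\,\phi(\beta). \tag{2}$$
The function $C_p(\beta)$ is convex in $\beta$ and affine in $p$, and
$$C_p'(0)=(p-\alpha)\,\phi'(0). \tag{3}$$
We need one lemma, in which $|\cdot|$ denotes Lebesgue measure.

**Lemma 1 (Clipping).** For each $p\in[0,1]$ with $p\neq\alpha$, there are $\epsilon,\delta>0$, depending only on $\phi,\alpha,p$, such that the following holds for all $g\in\mathcal G$ and $s\in\mathbb R$.

(i) Suppose $p>\alpha$ and $F\ge p$ on $(s,\infty)$. Let $h=\max(g,\epsilon)$ on $(s,\infty)$ and $h=g$ elsewhere. Then $h\in\mathcal G$ and
$$R(g)\ge R(h)+\delta\,|\{t>s\mid g(t)\le0\}|.$$

(ii) Suppose $p<\alpha$ and $F\le p$ on $(-\infty,s)$. Let $h=\min(g,-\epsilon)$ on $(-\infty,s)$ and $h=g$ elsewhere. Then $h\in\mathcal G$ and
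$$R(g)\ge R(h)+\delta\,|\{t<s\mid g(t)\ge0\}|.$$

*Proof.* A convex function $c:\mathbb R\to\mathbb R$ with $c'(0)<0$ is strictly decreasing on $(-\infty,\epsilon]$ for all small $\epsilon>0$. Indeed, $c(v)<c(0)$ for some $v>0$. By continuity the chord over $[\epsilon,v]$ has negative slope for small $\epsilon$, and hence so does every chord to its left.

For (i), equation (3) lets us choose $\epsilon>0$ so that both $C_p$ and $C_1$ are strictly decreasing on $(-\infty,\epsilon]$. Set
$$\delta=\min\{C_p(0)-C_p(\epsilon),\ C_1(0)-C_1(\epsilon)\}>0.$$
For $t>s$, the function $C_{F(t)}$ is a convex combination of $C_p$ and $C_1$. It therefore also decreases on $(-\infty,\epsilon]$, and it drops by at least $\delta$ between $0$ and $\epsilon$. So raising $g(t)$ to $\max(g(t),\epsilon)$ never increases the integrand in (2), and lowers it by at least $\delta$ when $g(t)\le 0$. Integrating gives the inequality, and $h$ is clearly non-decreasing.

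Part (ii) is the same argument with $C_p$ and $C_0$, which are strictly increasing on some $[-\epsilon,\infty)$. □

The two theorems below contain Theorems 4 and 5 of [8], respectively.

**Theorem 1.** Let $\mathrm{pred}_w(g)=\inf\{t\mid g(t)>0\}$. Then $(\psi_{\phi,\alpha},\mathrm{pred}_w)$ weakly indirectly elicits the $\alpha$-quantile.

**Theorem 2.** Suppose that $\phi$ is also strictly convex, and let
$$\mathrm{pred}_s(g)=\{t\mid g(t)=0\}\cup\big\{\inf\{t\mid g(t)>0\}\big\}\cup\big\{\sup\{t\mid g(t)<0\}\big\}.$$
Then $(\psi_{\phi,\alpha},\mathrm{pred}_s)$ strongly indirectly elicits the $\alpha$-quantile.

#### 3.2.1 Proof of Theorem 1: Weak Elicitation

Let $g$ be optimal, and suppose $g(u)\le0$ for some $u>b$. Pick $s\in(b,u)$. Then $g\le0$ on $(s,u)$, and $p=F(s)>\alpha$ by (1). Lemma 1(i) gives a report $h$ with $R(h)\le R(g)-\delta(u-s)<R(g)$, a contradiction. In the same way, Lemma 1(ii) rules out $g(u)\ge0$ for $u<a$. Hence
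$$g<0\text{ on }(-\infty,a),\qquad g>0\text{ on }(b,\infty), \tag{4}$$
and so $\mathrm{pred}_w(g)\in[a,b]$. □

#### 3.2.2 Proof of Theorem 2: Strong Elicitation

Let $g$ be optimal, and let $h=0$ on $(a,b)$ and $h=g$ outside $[a,b]$. If $a<b$, set $h(a)=h(b)=0$; if $a=b$, simply take $h=g$. By (4), $h\in\mathcal G$. On $(a,b)$ we have $F=\alpha$, and strict convexity gives
$$C_\alpha(\beta)=\alpha(1-\alpha)\big(\phi(\beta)+\phi(-\beta)\big)>C_\alpha(0)\qquad\text{for }\beta\ne0.$$
If $g$ were nonzero at a point of $(a,b)$, then by monotonicity it would be nonzero on a subinterval, and (2) would give $R(h)<R(g)$. So $g=0$ on $(a,b)$.

Together with (4), this shows that $\sup\{t\mid g(t)<0\}=a$, that $\inf\{t\mid g(t)>0\}=b$, and that the zero set of $g$ lies between $(a,b)$ and $[a,b]$. Thus $\mathrm{pred}_s(g)=[a,b]$. □

### 3.3 Comparison with the Original Statements

The proofs are now complete. We compare the statements with those of [8] through three examples, all using $\phi(\beta)=(1-\beta)^2$.

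**Example 1 (Weaker Hypotheses).** For this loss,
$$(1-\alpha)\phi(\beta)-\alpha\phi(-\beta)=(1-2\alpha)(1+\beta^2)-2\beta,$$
which is non-increasing only when $\alpha=\frac12$. The hypotheses of Theorems 4 and 5 of [8] therefore hold for the median alone, while Theorems 1 and 2 apply to every $\alpha$.

**Example 2 (The Meaning of Strictness).** Our theorems are strict in the usual sense: when $\inf R$ is finite, a report with a wrong prediction scores strictly above it. This is also the implication that the proofs in [8] address. As printed, however, Definitions 10 and 11 of [8] use "strictly" for the converse, that every non-minimizer has a wrong prediction.

That converse is false. Take $\alpha=\frac12$ and $Y=0$, so that $R(\operatorname{sign})=0$. The report $g(t)=\max(-1,\min(t,1))$ has $R(g)=\frac13$, so it is not a minimizer. Yet $\mathrm{pred}_w(g)=0$ and $\mathrm{pred}_s(g)=\{0\}=Q_{1/2}$.

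**Example 3 (Infinite Expected Scores).** Take $\alpha=\frac12$, so that $\min_\beta C_p(\beta)=2p(1-p)$. If $Y$ is Cauchy, then $\int F(1-F)\,dt=\infty$, and $R(g)=\infty$ for every $g$. If an infinite minimum were allowed, every report would be a minimizer, and both theorems of [8] would fail.

*Remark.* Heavy tails are usually handled by comparing reports through their expected score *difference*, as is done for the pinball loss in [10]. Our proofs cover this reading for every distribution. Suppose $\psi_{\phi,\alpha}(\cdot,g)$ is real-valued and $g$ has a wrong prediction, in the setting of either theorem. The proofs give a report $h$ with $C_{F(t)}(h(t))\le C_{F(t)}(g(t))$ for all $t$, strictly on an interval.

In Lemma 1, take $\epsilon$ small enough that $\phi(\epsilon)>0$. Since $\phi\ge\phi(\epsilon)$ on $(-\infty,\epsilon]$, finiteness of the score forces $g(t)>\epsilon$ and $g(-t)<-\epsilon$ for large $t$. So $g$ and $h$ differ only on a bounded interval, where both are bounded. Fubini's theorem then gives $\mathbf E[\psi_{\phi,\alpha}(Y,g)-\psi_{\phi,\alpha}(Y,h)]>0$.

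## 4 Application to Conditional Quantile Elicitation

The constants in Lemma 1 do not depend on the distribution. As a result, the lemma also yields the consistency statement of [8, Theorem 9], whether or not an optimal report exists.

### 4.1 Setting

Let $(X,Y)$ take values in $\mathcal X\times\mathbb R$. Let $F_x$ be the conditional distribution function of $Y$ given $X=x$, with $\alpha$-quantile $Q_\alpha(x)=[a(x),b(x)]$. A *predictor* is a map $f:\mathcal X\to\mathcal G$ for which $(x,t)\mapsto f(x)(t)$ is measurable. Write $\mathrm{er}[f]=\mathbf E[\psi_{\phi,\alpha}(Y,f(X))]$, and let $\mathrm{er}^*$ be the infimum over all predictors.

### 4.2 Theoretical Results

**Theorem 3 (Consistency).** If $\mathrm{er}[f_m]\to\mathrm{er}^*<\infty$, then
$$\mathbf E\big[\mathrm{dist}\big(\mathrm{pred}_w(f_m(X)),Q_\alpha(X)\big)\big]\to0 .$$
For predictors learned from a random sample, the same holds with both limits taken in probability.

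*Proof.* Let $q_p(x)=\inf\{t\mid F_x(t)\ge p\}$, which is measurable in $x$, and fix $0<\eta<\min(\alpha,1-\alpha)$. Given a predictor $f$, put $U=\mathrm{pred}_w(f(X))$. The report $f(X)$ is non-positive to the left of $U$ and positive to its right.

Apply Lemma 1 at each $x$, with $p=\alpha\pm\eta$ and $s=q_p(x)$. The clipped maps are again predictors, so their errors are at least $\mathrm{er}^*$. If $\delta_\eta$ is the smaller of the two constants $\delta$, then both $\mathbf E(U-q_{\alpha+\eta}(X))_+$ and $\mathbf E(q_{\alpha-\eta}(X)-U)_+$ are at most $(\mathrm{er}[f]-\mathrm{er}^*)/\delta_\eta$. Setting $w_\eta=(q_{\alpha+\eta}-b)+(a-q_{\alpha-\eta})$, we obtain
$$\mathbf E[\mathrm{dist}(U,Q_\alpha(X))]\le \mathbf E[w_\eta(X)]+\frac{2}{\delta_\eta}\big(\mathrm{er}[f]-\mathrm{er}^*\big). \tag{5}$$

By (1), $w_\eta\downarrow0$ pointwise as $\eta\downarrow0$. To see that $w_\eta$ is integrable, note that for $|p-\alpha|\le\eta$ both coefficients in $C_p$ are at least some $\kappa>0$. Convexity gives $C_p\ge2\kappa\phi(0)$, and $\phi(0)>0$ because $\phi\ge0$ and $\phi'(0)<0$. Restricting the integral (2) to $(q_{\alpha-\eta},q_{\alpha+\eta})$, whose length is at least $w_\eta$, gives $2\kappa\phi(0)\,\mathbf E[w_\eta(X)]\le\mathrm{er}^*<\infty$.

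By dominated convergence, $\mathbf E[w_\eta(X)]\to0$. Both claims now follow from (5), letting first $m\to\infty$ and then $\eta\downarrow0$. □

## 5 Conclusions

The infinite threshold rule elicits quantiles because a report that crosses zero in the wrong place is improved by clipping. Under strict convexity, a report that fails to vanish inside the quantile interval is improved by setting it to zero there. These two comparisons prove the weak and strong theorems of [8] under fewer assumptions, and the first also gives consistency for conditional quantiles.
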